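\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\bf REAL ROOTS OF PERTURBED POLYNOMIALS:}\\
{\bf HOW MANY CAN SURVIVE THE NOISE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Take any $n$ real coefficients bounded by $\mu$ and add i.i.d.\ noise of mean zero and variance one. We find the largest possible expected number of real roots of the resulting polynomial, to leading order as $n\to\infty$ and uniformly in $\mu>0$. The answer does not depend on the law of the noise. For $\mu\le1$ it is $\frac2\pi\log n+\frac2{\pi^2}\log_+^2(n\mu^2)$. For exponentially large $\mu$ it is a fraction of $n$ given by elliptic integrals, and this fraction reaches one at $\mu=e^{2Gn/\pi}$, where $G$ is Catalan's constant. We also show that independent, uniformly nondegenerate coefficients with bounded first absolute moments give at most $(2/\pi^2+o(1))\log^2n$ real roots on average, and that suitably biased signs attain this bound, however small the permitted bias. For this class, the order $\log^2n$ of the classical Littlewood--Offord estimate is therefore optimal.
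\end{abstract}

\section{Introduction}

A polynomial with random coefficients has few real roots. For centred normal, uniform or $\pm1$ coefficients, Littlewood and Offord \cite{LO} bounded their typical number by a multiple of $\log^2n$, where $n$ is the number of coefficients. In those examples the bound is too large by a logarithm. The mean number is asymptotic to
\begin{equation}\label{kac}
\frac2\pi\log n ,
\end{equation}
as was shown by Kac \cite{Kac} for normal coefficients, by Erd\H os and Offord \cite{EO} for signs, and by Ibragimov and Maslova \cite{IM} for centred laws attracted to the normal one. With $2+\epsilon$ moments, the next term is now known to be a constant \cite{LN}.

Less is known when the coefficients have a deterministic part. Write
\begin{equation}\label{poly}
f_n(t)=\sum_{j=0}^{n-1}\xi_jt^j,\qquad \xi_j=c_j+b_j ,
\end{equation}
where the \emph{signal} ${\bf c}=(c_j)$ is deterministic and the \emph{noise} ${\bf b}=(b_j)$ is i.i.d.\ with mean zero and variance one. A fixed nonzero constant signal halves \eqref{kac}, see \cite{IM}. Signals of polynomial growth were studied by Do, Nguyen and Vu \cite{DNV} and by Do \cite{Do}, and the fluctuations by Do, Nguyen and O'Rourke \cite{DNO}. These asymptotic results require structural hypotheses on the signal, for example that near $t=\pm1$ it dominates the noise or is dominated by it.

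Aldous and Fyodorov \cite{AF} found that a constant signal $c_j=\mu$ removes real roots gradually, the relevant parameter being
\[
\alpha=n\mu^2 .
\]
They also proposed studying how the number of real roots responds to a perturbation ${\bf c}\to{\bf c}+v{\bf b}$, having a random ${\bf c}$ in mind. Taken together, the two topics suggest a question with no structural hypothesis at all: how many real roots can \emph{any} polynomial have after it has been perturbed? Let $N(f)$ be the number of real roots of $f$ with multiplicity, put $N(0)=0$, and define
\begin{equation}\label{Mdef}
M_n(\mu)=\sup\bigl\{\E N(f_n):\ |c_j|\le\mu\ \text{ for all } j\bigr\}.
\end{equation}
Equivalently, the coefficients are bounded by one and the noise has strength $v=1/\mu$. In the language of Spielman and Teng \cite{SpT}, this is the smoothed number of real roots.

The noise is essential here. Without it, even under the normalisation $|c_0|=1\ge|c_j|$, there may be of order $\sqrt n$ roots in $[-1,1]$, see \cite{BEK}. With it, Jensen's formula on about $\log n$ discs leads to bounds of order $\log^2n$ for fixed $\mu$. This is the method of \cite{LO}, and it was used for perturbed integer polynomials by Erg\"ur, Tonelli-Cueto and Tsigaridas \cite{ETT}. We know of no earlier result deciding between the orders $\log n$ and $\log^2n$. We show that the larger order is correct, find the constant, and determine the leading asymptotics of $M_n(\mu)$ over the whole range from \eqref{kac} to $n$.

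\section{Extremal Scaling and Universality}

Write $\log_\pm x=\max(\pm\log x,0)$. Let $K(r)=\int_0^{\pi/2}(1-r^2\sin^2\phi)^{-1/2}d\phi$ and $K'(r)=K(\sqrt{1-r^2})$. Define a function $\Phi$ parametrically by
\begin{equation}\label{Phi}
\ell=\frac1\pi\int_0^\rho K(r)\,dr,\qquad
\Phi(\ell)=\frac4{\pi^2}\int_0^\rho K'(r)\,dr,\qquad 0\le\rho\le1 .
\end{equation}
It increases from $0$ to $1$ as $\ell$ goes from $0$ to $\ell_*=2G/\pi=0.583\ldots$, where $G$ is Catalan's constant. We set $\Phi=1$ beyond $\ell_*$. Since $K(0)=\pi/2$ and $K'(r)\sim\log(1/r)$,
\begin{equation}\label{small}
\Phi(\ell)\sim\frac8{\pi^2}\,\ell\log\frac1\ell\qquad(\ell\to0).
\end{equation}
Finally, put
\begin{equation}\label{Lambda}
\Lambda_n(\mu)=\frac2{\pi^2}\log_+^2\bigl(n\min(\mu^2,1)\bigr)+n\,\Phi\Bigl(\frac{\log_+\mu}{n}\Bigr).
\end{equation}

\begin{thm}\label{main}
Let the $b_j$ be i.i.d.\ real random variables with a fixed law of mean zero and variance one. As $n\to\infty$, uniformly in $\mu>0$,
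\[
M_n(\mu)=(1+o(1))\Bigl[\frac2\pi\log n+\Lambda_n(\mu)\Bigr].
\]
\end{thm}

For $\mu\ge1$ the upper bound needs neither a common law nor a second moment.

\begin{thm}\label{LOthm}
Fix $a\in(0,1)$. Let $\mu\ge1$, and let $\xi_0,\dots,\xi_{n-1}$ be independent real random variables with $\E|\xi_j|\le\mu$ and
\begin{equation}\label{H1}
\sup_x\Prob(|\xi_j-x|\le a)\le1-a .
\end{equation}
Then $\E\bigl(N(f_n)-\Lambda_n(\mu)\bigr)_+=o(\Lambda_n(\mu))$, uniformly in $\mu$ and in the laws. In particular, for fixed $\mu$,
\[
\E N(f_n)\le\Bigl(\frac2{\pi^2}+o(1)\Bigr)\log^2n .
\]
Conversely, for every $\epsilon\in(0,\frac12)$ there are independent signs $\xi_j=\pm1$, with laws depending on $j$ and $n$ and with $|\Prob(\xi_j=1)-\frac12|\le\epsilon$, such that $N(f_n)/\log^2n\to2/\pi^2$ in $L^1$.
\end{thm}

At the two ends of the range we obtain the exact extent of Kac's law and a deterministic statement about conditioning.

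\begin{cor}\label{kaccor}
With noise as in Theorem \ref{main}, the relation $\E N(f_n)\sim\frac2\pi\log n$ holds uniformly over all signals bounded by $\mu_n$ if and only if $\log_+(n\mu_n^2)=o(\sqrt{\log n})$.
\end{cor}

\begin{cor}\label{cond}
Fix $\theta\in(0,1]$. Let $\delta_n(\theta)$ be the supremum of those $\delta$ for which some real polynomial with $n$ coefficients bounded by one retains at least $\theta(n-1)$ real roots under all real changes of these coefficients by at most $\delta$. Then $\delta_n(\theta)=e^{-\ell n+o(n)}$, where $\ell\in(0,\ell_*]$ solves $\Phi(\ell)=\theta$.
\end{cor}

The constant $\pi^2$ has a simple heuristic explanation. At distance $e^{-\tau}$ from $t=1$, the signal can reach $\mu e^\tau$, while the noise has size $e^{\tau/2}$. Bounded coefficients make the signal analytic in the strip $|\Im\tau|<\pi/2$, so oscillating with frequency $\omega$ in $\tau$ costs a factor $e^{-\pi\omega/2}$ in amplitude. The oscillation stays above the noise up to $\omega=\pi^{-1}\log(\mu^2e^\tau)$, and it produces $\omega/\pi$ roots per unit of $\tau$. We now give the proofs.

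\subsection*{Reductions}

In both theorems \eqref{H1} holds for some fixed $a$, and for all complex $t$
\begin{equation}\label{H2}
\E|f(t)|\le\mu\sum_{j<n}|t|^j+\Bigl(\sum_{j<n}|t|^{2j}\Bigr)^{1/2},\qquad f=f_n .
\end{equation}
Constants $C$ may depend on $a$, but not on $n$, $\mu$ or the signal. The hypotheses are preserved by $f(t)\mapsto f(-t)$ and $f(t)\mapsto t^{n-1}f(1/t)$. An estimate on $[0,1]$ therefore applies to each of the four intervals cut out by $0$, $\pm1$ and $\infty$.

Let $\A$ be the event $\max_j|\xi_j|>a$. Its complement contributes at most $n(1-a)^n$ to any expected root count, and we discard this contribution. We write $\E_\A X=\E[X\mathbf 1_\A]$.

To prove uniformity it suffices to consider arbitrary sequences $\mu=\mu_n$ along which
\[
n^{-1}\log_+\mu\to\ell\in[0,\infty].
\]
After two lemmas we treat the case $\ell=0$, and then the case $\ell>0$.

\subsection*{Small values}

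We use two published inequalities. The first is that of Kolmogorov and Rogozin \cite{Ro}: if $X_1,\dots,X_J$ are independent and $\sup_x\Prob(|X_j-x|\le h)\le1-a$ for each $j$, then $\sup_x\Prob(|\sum X_j-x|\le h)\le C/\sqrt{aJ}$. For real $t$, $u>0$ and $0<r\le1$ it gives
\begin{equation}\label{KR}
\Prob(|f(t)|\le u)\le C\,(1+u/r)\,J^{-1/2},\qquad J=\#\{j<n:|t|^j\ge r\}.
\end{equation}
The second is due to Nazarov, Nishry and Sodin \cite{NNS}: if the $\epsilon_j$ are independent fair signs, $\sum|a_j|^2=1$ and $q\ge1$, then
\begin{equation}\label{NNS}
\E\int_0^{2\pi}\Bigl|\log\bigl|\textstyle\sum_j\epsilon_ja_je^{ij\phi}\bigr|\Bigr|^q\,d\phi\le C_q .
\end{equation}

\begin{lem}\label{arc}
For $1\le m\le n$ let $\gamma_m=\{e^{-(1+i\phi)/m}:|\phi|\le1\}$ and $Z=\log_-\bigl(m^{-1/2}\max_{\gamma_m}|f|\bigr)$. Then $\E_\A Z^2\le C$.
\end{lem}

\begin{proof}
Taking $t=e^{-1/m}$ and $r=1/e$ in \eqref{KR} gives
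\begin{equation}\label{tail1}
\Prob(Z>x)\le C(e^{-x}+m^{-1/2}).
\end{equation}
Let $\tilde f$ be an independent copy of $f$, with coefficients $\tilde\xi_j$. For $x\ge\log4m$,
\[
\Prob(Z>x)^2\le\Prob\bigl(\max\nolimits_{\gamma_m}|f-\tilde f|\le e^{-x/2}\bigr).
\]
Put $S^2=\sum_j(\xi_j-\tilde\xi_j)^2e^{-2j/m}$. Each $|\xi_j-\tilde\xi_j|$ exceeds $a$ with probability at least $a$, so
\[
\Prob(S<e^{-x/4})\le C(1-a)^{x/4}+(1-a)^n .
\]
If $S\ge e^{-x/4}$ and $\max_{\gamma_m}|f-\tilde f|\le e^{-x/2}$, then $\log(|f-\tilde f|/S)\le-x/4$ on an arc of angle $2/m$. Given their moduli, the differences $\xi_j-\tilde\xi_j$ have independent fair signs. By \eqref{NNS} with $q=12$, this event has probability at most $Cmx^{-12}$. Hence
\begin{equation}\label{tail2}
\Prob(Z>x)\le Cm^{1/2}x^{-6}+(1-a)^{n/2}.
\end{equation}
On $\A$, Lagrange interpolation at $n$ equally spaced points of $\gamma_m$ shows that $Z\le Cn\log2n$. Now integrate the tail, using \eqref{tail1} up to $x=m^{1/4}+\log4m$ and \eqref{tail2} from there to $Cn\log2n$.
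\end{proof}

The next lemma is a standard form of Jensen's inequality.

\begin{lem}\label{jensen}
Let $B$ be a compact subset of an open disc or rectangle $\Omega$. For $g$ holomorphic in $\Omega$, put $D=\log_+\sup_\Omega|g|+\log_-\max_B|g|$. Then $g$ has at most $CD$ zeros in $B$, and $\|\log|g|\|_{L^2(I)}\le CD$ for every segment $I\subset B$. Here $C$ depends only on $B$ and $\Omega$.
\end{lem}

\begin{proof}
The function $\log_+\sup_\Omega|g|-\log|g|$ is the sum of a nonnegative harmonic function and the Green functions with poles at the zeros of $g$. It is at most $D$ at some $z_0\in B$. Fix a compact neighbourhood $B'\subset\Omega$ of the convex hull of $B$. By Harnack's inequality, the harmonic part and the zeros outside $B'$ contribute at most $CD$ throughout $B$. Each zero in $B'$ contributes at least a positive constant at $z_0$, so there are at most $CD$ of them. Their Green functions are uniformly bounded in $L^2(I)$.
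\end{proof}

When applying the lemma we use the mean value inequality: if $\E|g|\le e^X$, with $X\ge0$, on a fixed neighbourhood of $\overline\Omega$, then $\E\sup_\Omega|g|\le Ce^X$, and so $\E\log_+^2\sup_\Omega|g|\le C(1+X)^2$.

\subsection*{The upper bound when $\ell=0$}

Write $\Lambda=\Lambda_n(\mu)$ and $R=\Lambda+\log n$, and put
\begin{gather*}
L=1+\log_+(n\mu^2),\qquad T=\log(n/L),\qquad \tau_1=\min(T,\,2\log_-\mu),\\
y(\tau)=(\tau+2\log\mu)_+,\qquad I=\frac4{\pi^2}\int_0^Ty(\tau)\,d\tau .
\end{gather*}
Then $L=o(n)$, $T\to\infty$, and $y(\tau)\le L$ for $\tau\le T+1$. We claim that
\begin{equation}\label{book}
I=\Lambda+o(R),\quad L=o(R),\quad \tau_1=\log n+O(L),\quad T-\tau_1=O(\sqrt R).
\end{equation}
If $\mu\le1$, then $\Lambda=\frac2{\pi^2}(L-1)^2$ and $I=\Lambda+O(L\log2L)$, while $L\log2L=o(L^2+\log n)$. If $\mu\ge1$, then $I=\frac2{\pi^2}T^2+\frac8{\pi^2}T\log\mu$, which we compare with $\Lambda$ by \eqref{small}. For $\log\mu\le\log^2n$ we have $T\sim\log n$. For larger $\mu$ we have $T\sim\log(n/\log\mu)$ and $\log^2n=o(T\log\mu)$. This gives the first two claims. The third is immediate. The fourth holds because $y(\tau)\ge\tau-\tau_1$ on $[\tau_1,T]$.

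We use the coordinate $t=\exp(-e^{-\tau})$ and divide $[0,1]$ into the two ends $\tau\le0$ and $\tau\ge T$, the \emph{noise zone} $0<\tau<\tau_1$, and the \emph{signal zone} $\tau_1\le\tau\le T$.

\medskip\noindent\emph{The ends.}
Apply Lemma \ref{jensen} to $f$ with $B=\{|t|\le1/e\}$ and $\Omega=\{|t|<1/2\}$. By \eqref{H2} and Lemma \ref{arc} with $m=1$, the expected number of roots in $[0,1/e]$ is $O(L)$.

Next take $g(s)=(n/L)^{-1/2}f(e^{-Ls/n})$, $B=\{|s|\le2\}$ and $\Omega=\{|s|<3\}$. Here $\E|g|\le e^{CL}$ for $|s|\le4$, and Lemma \ref{arc} applies with $m=n/L$. Thus $[e^{-L/n},1]$ also contains $O(L)$ roots on average.

\medskip\noindent\emph{Windows.}
For the other two zones, define the entire function
\[
F(\zeta)=e^{-\zeta/2}f\bigl(\exp(-e^{-\zeta})\bigr),\qquad\zeta=\tau+i\sigma .
\]
By \eqref{H2}, for $\tau\ge-4$ and $\sigma$ in a compact subset of $(-\pi/2,\pi/2)$,
\begin{equation}\label{size}
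\E|F(\zeta)|\le Ce^{y(\tau)/2}.
\end{equation}
Fix $\beta\in(\pi/4,\pi/2)$; constants may now depend on it. For $\tau_0\in[0,T]$, consider the window $B=\{|\tau-\tau_0|\le1,\ |\sigma|\le\beta\}$. It contains the curve $\tau_0-\log(1+i\phi)$, $|\phi|\le1$, which is mapped onto $\gamma_m$ with $m=e^{\tau_0}$. Take for $\Omega$ a slightly larger rectangle. By \eqref{size} and Lemma \ref{arc}, the quantity $D$ of Lemma \ref{jensen} for $g=F$ satisfies
\begin{equation}\label{window}
\E_\A D^2\le C(1+y(\tau_0))^2 .
\end{equation}

On the real axis we need a better bound. Let $1\le x\le n$ and $-1\le\tau\le\log n+1$. In \eqref{KR} take $u=e^{\tau/2-x}$ and $r=e^{-x/2}$, so that $J\ge\min(n,xe^\tau/2)$. This gives $\Prob(|F(\tau)|\le e^{-x})\le Cx^{-1/2}$. By Lemma \ref{jensen}, \eqref{window} and the Cauchy--Schwarz inequality,
\[
\E_\A\int_{\tau_0-1}^{\tau_0+1}\log_-|F(\tau)|\,d\tau\le2x+C(1+y(\tau_0))\,x^{-1/4}.
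\]
Choosing $x=(1+y(\tau_0))^{4/5}$, we obtain
\begin{equation}\label{lower}
\E_\A\int_{\tau_0-1}^{\tau_0+1}\log_-|F(\tau)|\,d\tau\le C(1+y(\tau_0))^{4/5}.
\end{equation}

\medskip\noindent\emph{The noise zone.}
This zone is empty unless $\mu<1$, so we are in the setting of Theorem \ref{main}. Suppose that $\tau_0\to\infty$ and $\tau_1-\tau_0\to\infty$. On compact subsets of $|\sigma|<\pi/2$, the mean of $F(\tau_0+\zeta)$ is $O(\mu e^{\tau_0/2})\to0$. Also $ne^{-\tau_0}\to\infty$. By Lindeberg's theorem, with tightness supplied by \eqref{size}, $F(\tau_0+\cdot)$ converges in law, locally uniformly in this strip, to a centred Gaussian analytic function. The limit is real on $\R$ and has covariance
\[
\frac1{2\cosh((\tau-\tau')/2)} .
\]
Almost surely its real zeros are simple and avoid $0$ and $1$, and by the Kac--Rice formula their intensity is $1/2\pi$.

Hurwitz's theorem and conjugation symmetry now give convergence in law of the number of real zeros in $[\tau_0,\tau_0+1]$. By \eqref{window}, these counts have bounded second moments on $\A$ throughout the zone, so their means tend to $1/2\pi$. Summing over windows we find, uniformly in the signal,
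\begin{equation}\label{noise}
\E\#\{\text{roots in the noise zone}\}=\frac{\tau_1}{2\pi}+o(\log n)=\frac{\log n}{2\pi}+o(R).
\end{equation}

\medskip\noindent\emph{The signal zone.}
Choose a smooth $\chi$ with $0\le\chi\le1$ and $|\chi''|\le C$, equal to one on $[\tau_1,T]$ and supported in $[\tau_1-1,T+1]$. Put $h(\zeta)=\chi(\tau)(1-|\sigma|/\beta)_+$. The number of real zeros in the zone is at most the sum of $h$ over all zeros of $F$. This sum equals $\frac1{2\pi}\int\log|F|\,\Delta h$, that is,
\[
\frac1{\pi\beta}\int\chi(\tau)\log\frac{|F(\tau+i\beta)|}{|F(\tau)|}\,d\tau
+\frac1{2\pi}\iint\chi''(\tau)\Bigl(1-\frac{|\sigma|}\beta\Bigr)_+\log|F|\,d\tau\,d\sigma .
\]
The double integral involves only two windows. By Lemma \ref{jensen} and \eqref{window}, its absolute value has mean $O(L)$ on $\A$. In the first integral we bound the logarithm by
\[
\tfrac12y(\tau)+\log_+\bigl(e^{-y(\tau)/2}|F(\tau+i\beta)|\bigr)+\log_-|F(\tau)|
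\]
and use \eqref{size} and \eqref{lower}. On $\A$ this gives
\begin{equation}\label{signal}
\#\{\text{roots in the signal zone}\}\le\frac1{2\pi\beta}\int_{\tau_1}^Ty\,d\tau+\mathcal E,
\end{equation}
where $\mathcal E\ge0$ and, by H\"older's inequality and \eqref{book},
\[
\E_\A\mathcal E\le CL+C\int_{\tau_1}^T(1+y)^{4/5}d\tau\le CL+CR^{9/10}=o(R).
\]

Add the contributions of the four intervals, let $n\to\infty$, and then let $\beta\uparrow\pi/2$. By \eqref{book}, this proves the upper bounds of both theorems when $\ell=0$.

\subsection*{An extremal signal when $\ell=0$}

For $|z|<1$ put $w=1/(1-z)$, so that $\Re w>1/2$. For a number $\kappa>0$ to be chosen, let $Y=\log(\kappa^2w)$ and
\begin{equation}\label{chirp}
P(z)=\sum_{j\ge0}p_jz^j=(\log n)\,\sqrt w\;\frac{e^Y}{1+e^Y}\,\cos\frac{Y^2}{2\pi}.
\end{equation}
Since $|\Im Y|<\pi/2$,
\[
\Bigl|\cos\frac{Y^2}{2\pi}\Bigr|\le e^{|\Re Y|/2},\qquad
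\Bigl|\frac{e^Y}{1+e^Y}\Bigr|\le\min(1,e^{\Re Y}).
\]
Therefore $|P(z)|\le\kappa\log n/|1-z|$. Cauchy's formula on the circle of radius $1-1/(j+2)$ gives $|p_j|\le C_0\kappa\log n\,\log(j+2)$. We choose $\kappa=\mu/(2C_0\log^2n)$, so that $|p_j|\le\mu\max(1,j/n)$. The $p_j$ are real, and our signal is
\[
c(t)=P_0(t)+t^{n-1}P_0(1/t),\qquad P_0(t)=\sum_{2j<(n-1)/2}p_jt^{2j}.
\]
The two summands have no exponent in common, so all coefficients are bounded by $\mu$.

Let $t\in(-1,1)$, with $w=1/(1-t^2)\le n/8L$. The series $c(t)-P(t^2)$ contains only exponents that are at least $(n-1)/2$. Hence
\[
|c(t)-P(t^2)|\le C\mu w|t|^{(n-1)/2}\le C\mu we^{-L}\le C\sqrt w .
\]
The noise at $t$ has variance at most $w$.

Consider those points $t\in(0,1)$ in this range at which $Y=\pi\sqrt{2k}$ for an integer $k\ge0$. There $(-1)^kP(t^2)\ge\frac12\sqrt w\log n$. By Chebyshev's inequality, $f(t)$ has sign $(-1)^k$ with probability $1-O(\log^{-2}n)$. The number of these points is
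\[
\frac1{\pi^2}\int_0^{T-\log8}(\tau+2\log\kappa)_+\,d\tau+O(1)
=\frac I4+O\bigl(L+(T-\tau_1)\log\log n\bigr),
\]
which is $\Lambda/4+o(R)$ by \eqref{book}. Each failure destroys at most two sign changes. So $f$ has on average at least $\Lambda/4-o(R)$ roots between these points.

These roots satisfy $w\ge\kappa^{-2}$, whereas $w\le2\mu^{-2}$ in the noise zone. They are therefore additional to those counted in \eqref{noise}. The same argument applies on $(-1,0)$. It also applies for $|t|>1$, because $c(t)=t^{n-1}c(1/t)$. This proves Theorem \ref{main} when $\ell=0$.

The count of sign changes used only that the noise is independent and centred, with variances at most one. We may thus take $\mu=2\epsilon$ and signs $\xi_j$ with means $c_j$, obtaining $\E N(f)\ge(2/\pi^2-o(1))\log^2n$. Together with the first part of Theorem \ref{LOthm} for $\mu=1$, this gives the $L^1$ convergence asserted there.

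\subsection*{The case $\ell>0$}

Here the problem becomes one of potential theory on the Riemann sphere, and it can be solved explicitly. Let $\lambda$ be the uniform probability measure on the unit circle. For $0<r<1$ let $\Gamma_r=\{e^{i\phi}:|\sin\phi|\ge r\}$, and define the measures
\[
d\omega_r=\frac{d\phi}{\pi^2\sqrt{\sin^2\phi-r^2}}\ \text{ on }\Gamma_r,\qquad
d\eta_r=\frac{du}{\pi^2\sqrt{r^2+\sinh^2u}}\ \text{ on }\R,\ \ t=\pm e^u .
\]

With $x=(z+1/z)/2$, consider the Schwarz--Christoffel integral
\[
\psi_r(z)=\int_1^x\frac{ds}{\sqrt{(s^2-1)(s^2-1+r^2)}} .
\]
It maps $\{|z|>1,\ \Im z>0\}$ onto a rectangle of width $2K'(r)$ and height $K(r)$. The real half-lines go to the bottom side, and the upper arc of $\Gamma_r$ goes to the top side. Extend $V_r=\pi^{-1}\Im\psi_r$ to the sphere by even reflection in the circle and in the real line. Then $V_r$ is continuous, and
\[
0\le V_r\le K(r)/\pi,\qquad V_r=0\text{ on }\R,\qquad V_r=K(r)/\pi\text{ on }\Gamma_r .
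\]
It is harmonic off $\R\cup\Gamma_r$, because its normal derivative vanishes on the rest of the circle. Across $\R$ and $\Gamma_r$ the normal derivative jumps by $2|\psi_r'|/\pi$ and $-2|\psi_r'|/\pi$ respectively. Consequently
\begin{equation}\label{lap}
\frac1{2\pi}\Delta V_r=\eta_r-\omega_r,\qquad \eta_r(\R)=\omega_r(\Gamma_r)=\frac4{\pi^2}K'(r).
\end{equation}
Moreover, since $\int_0^s(s^2-r^2)^{-1/2}dr=\pi/2$,
\begin{equation}\label{abel}
\int_0^1\omega_r\,dr=\lambda .
\end{equation}

Let $0<\ell\le\ell_*$, let $\rho$ be given by \eqref{Phi}, and set
\[
U=\int_0^\rho V_r\,dr,\qquad \nu=\int_0^\rho\eta_r\,dr+\int_\rho^1\omega_r\,dr .
\]
By \eqref{lap} and \eqref{abel}, $\nu$ is a probability measure on $\R\cup\Gamma_\rho$, the function $U$ is continuous, and
\begin{equation}\label{U}
\frac{\Delta U}{2\pi}=\nu-\lambda,\quad\nu(\R)=\Phi(\ell),\quad
0\le U\le\ell,\quad U|_\R=0,\quad U|_{\Gamma_\rho}=\ell .
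\end{equation}

\medskip\noindent\emph{The upper bound.}
For $\ell\ge\ell_*$ the trivial bound $N(f)<n$ suffices, so let $\rho<1$. Put $h=1-\pi V_\rho/K(\rho)$. This function is nonnegative, equals one on $\R$, and vanishes on $\Gamma_\rho$.

Regard $f$ as having $d=n-1$ roots $z_k$ on the sphere, and let $W=\log|f|-d\log_+|z|$. Then $\Delta W/2\pi=\sum\delta_{z_k}-d\lambda$, where $d\lambda$ here means $d$ times $\lambda$. Symmetry of the logarithmic kernel gives
\begin{equation}\label{dual}
N(f)\le\sum_kh(z_k)=(n-1)\int h\,d\lambda+\frac\pi{K(\rho)}\Bigl(\int W\,d\omega_\rho-\int W\,d\eta_\rho\Bigr).
\end{equation}
By \eqref{U}, the same identity with $U$ in place of $W$ reads
\begin{equation}\label{dualU}
\Phi(\ell)=\int h\,d\nu=\int h\,d\lambda+\frac{\pi\ell}{K(\rho)}\,\omega_\rho(\Gamma_\rho).
\end{equation}

On the unit circle, \eqref{H2} gives $\E(W-\ell n)_+=o(n)$ uniformly. It remains to show that the negative part of $W$ satisfies $\E_\A\int W_-\,d\eta_\rho=o(n)$. The measure $\eta_\rho$ is invariant under $t\mapsto1/t$ and has bounded density on $[-1,1]$, so it is enough to bound $\int_{-1}^1\log_-|f|\,dt$.

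Apply Lemma \ref{jensen} to $f$, with $B$ the closed unit disc and $\Omega=\{|t|<2\}$. On $\A$ we have $\max_B|f|\ge a$, so $\E_\A D^2=O(n^2)$. By \eqref{KR}, $\Prob(|f(t)|\le e^{-\sqrt n})\to0$ for every real $t\ne0$. Thus
\[
\E_\A\int_{-1}^1\log_-|f|\,dt\le2\sqrt n+O(n)\Bigl(\int_{-1}^1\Prob\bigl(|f(t)|\le e^{-\sqrt n}\bigr)dt\Bigr)^{1/2}=o(n).
\]
Comparing \eqref{dual} with \eqref{dualU}, we get $\E(N(f)-n\Phi(\ell))_+=o(n)$. This completes the proof of Theorem \ref{LOthm} and of the upper bound in Theorem \ref{main}.

\medskip\noindent\emph{The lower bound.}
We discretise $\nu$.

\begin{lem}\label{disc}
Let $0<\ell\le\ell_*$. There are real polynomials $Q_n$ of degree $n-1$, with coefficients bounded by $e^{\ell n+o(n)}$, and integers $N_n=\Phi(\ell)n+O(1)$, with the following property. For every $\epsilon>0$ and all large $n$, any real change of the coefficients of $Q_n$ by at most $e^{-\epsilon n}$ leaves at least $N_n$ real roots. If $\ell=\ell_*$, then $N_n=n-1$.
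\end{lem}

\begin{proof}
Choose $N=N_n\le d$ as stated, with $d-N$ even. Define $x_k$ for $1\le k\le N$ and $s_k$ for $0\le k\le N$ by
\[
\nu((-\infty,x_k])=\Phi(\ell)\,\frac{k-1/2}N,\qquad \nu((-\infty,s_k])=\Phi(\ell)\,\frac kN ,
\]
so that $s_0=-\infty$ and $s_N=+\infty$. Add to the $x_k$ another $d-N$ points of $\Gamma_\rho$, in conjugate pairs, in such a way that the normalised counting measure $\nu_n$ of all the points $z_1,\dots,z_d$ tends weakly to $\nu$.

Let $[z,z']=|z-z'|\,(1+|z|^2)^{-1/2}(1+|z'|^2)^{-1/2}$ be the chordal distance. By \eqref{U}, the function
\[
U(z)+\log_+|z|-\tfrac12\log(1+|z|^2)-\int\log[z,z']\,d\nu(z')
\]
is harmonic on the sphere, hence constant. A suitable positive multiple $Q_n$ of $\prod_k(z-z_k)$ therefore satisfies
\begin{equation}\label{pot}
\frac{\log|Q_n(z)|}{n-1}-\log_+|z|-U(z)=\int\log[z,z']\,d(\nu_n-\nu)(z').
\end{equation}

If the kernel is replaced by $\log\max([z,z'],\delta)$, the right side tends to zero uniformly in $z$. As $\delta\downarrow0$, the truncated potential of $\nu$ decreases to its continuous potential, and the convergence is uniform by Dini's theorem. Hence the right side of \eqref{pot} is at most $o(1)$, uniformly in $z$. So $|Q_n|\le e^{\ell n+o(n)}$ on the unit circle, which bounds the coefficients.

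At the points $s_k$ we need a lower bound too. The part of $\nu$ on the real line is
\begin{equation}\label{density}
\frac1{\pi^2}\operatorname{arsinh}\Bigl(\frac\rho{|\sinh u|}\Bigr)\,du,\qquad t=\pm e^u .
\end{equation}
With respect to arc length on the circle $\R\cup\{\infty\}$, its density has only logarithmic singularities and so lies in $L^2$. An arc of length $s$ thus has mass at most $C\sqrt s$. It follows that the $l$th nearest of the points $x_j$ is at chordal distance at least $(l/Cn)^2$ from $s_k$. For small $\delta$, truncating the kernel changes the potential of $\nu_n$ at $s_k$ by at most
\[
\frac1{n-1}\sum_{l\ge1}\log_+\frac{C^2n^2\delta}{l^2}=O(\sqrt\delta).
\]
Hence the right side of \eqref{pot} tends to zero at the $s_k$, uniformly in $k$.

We conclude that $|Q_n(s_k)|\ge e^{-o(n)}\max(1,|s_k|)^{n-1}$; at $\pm\infty$ this is a bound on the leading coefficient. The signs of $Q_n$ at $s_0,\dots,s_N$ alternate. The permitted perturbation is at most $ne^{-\epsilon n}\max(1,|t|)^{n-1}$, so it preserves all these signs.
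\end{proof}

Now let $\ell\in(0,\infty]$. Choose $\ell'\in(0,\ell_*]$ and $\epsilon>0$ with $\ell'+2\epsilon<\ell$. Take as the signal $e^{2\epsilon n}Q_n$, with $Q_n$ constructed for $\ell'$. Its coefficients are eventually bounded by $\mu$, and $\max_j|b_j|\le e^{\epsilon n}$ with probability tending to one. Hence $\liminf M_n(\mu)/n\ge\Phi(\ell')$. Letting $\ell'\uparrow\min(\ell,\ell_*)$ completes the proof of Theorem \ref{main}. \qed

\subsection*{The corollaries}

The condition in Corollary \ref{kaccor} is equivalent to $\Lambda_n(\mu_n)=o(\log n)$. Theorem \ref{main} shows that it is necessary and that it implies the required upper bound. The matching lower bound, for every signal, is \eqref{noise}.

For Corollary \ref{cond}, perturb a polynomial admissible for $\delta$ by independent fair signs of size $\delta$. This gives $\theta(n-1)\le M_n(1/\delta)$, so $\delta_n(\theta)\le e^{-\ell n+o(n)}$. The reverse inequality follows from Lemma \ref{disc}, applied at values slightly above $\ell$ if $\theta<1$, and at $\ell_*$ if $\theta=1$. \qed

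\medskip

Several of the tools above have a history. Inequality \eqref{NNS} was applied to real roots in \cite{DNV}. Our treatment of the noise zone follows the functional limit method of Flasche and Kabluchko \cite{FK}, and the identity behind \eqref{signal} is a smoothed form of Littlewood's lemma. Solving an equilibrium problem by superposing simpler equilibrium measures is an idea of Buyarov and Rakhmanov \cite{BR}, and discretisation by quantiles is standard \cite{ST}. The endpoint constant $e^{2G/\pi}=1.79\ldots$ already occurs in Beckermann's work \cite{Be} on the best conditioned real Vandermonde and Krylov matrices, a problem close to the case $\theta=1$ of Corollary \ref{cond}.

\section{Examples, Discussion and Perspectives}

It is instructive to compare the three ranges of $\mu$.

If $\log\alpha\sim\gamma\sqrt{\log n}$ with $\gamma>0$, then
\[
M_n(\mu)\sim\Bigl(\frac2\pi+\frac{2\gamma^2}{\pi^2}\Bigr)\log n .
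\]
By the first equality in \eqref{noise}, no signal this weak can lower Kac's constant. Thus a growing signal is able to create a macroscopic proportion of roots well before it is able to destroy one.

If the coefficients are bounded by one and the noise has strength $v=n^{-p}$ with $p\ge0$, then
\[
M_n(n^p)\sim\frac{2+8p}{\pi^2}\log^2n .
\]

If $v=e^{-\ell n}$, the surviving fraction is $\Phi(\ell)$. The series for $K$ and $K'$ give the following values.
\[
\begin{array}{c|cccc}
\rho&0.1&0.25&0.5&1\\ \hline
\ell&0.050&0.126&0.256&0.583\\
\Phi(\ell)&0.190&0.383&0.630&1
\end{array}
\]
The real roots of the polynomials $Q_n$ are distributed according to \eqref{density}. This density is still singular at the accumulation points $t=\pm1$, although only logarithmically.

The proof also locates the roots in the logarithmic range. Estimate \eqref{signal} holds, with the same proof, on every subinterval of the signal zone. For $\mu\le1$, any sequence of signals that attains $M_n(\mu)$ asymptotically must therefore have $\pi^{-2}\int y\,d\tau+o(R)$ roots on average in each such subinterval. In the local variable $t=\pm e^{-x/n}$, and in this integrated sense, the extremal density is
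\[
\frac{\log(\alpha/|x|)}{\pi^2|x|}\quad\text{for }\log\alpha\ll|x|\ll\alpha,
\qquad\frac1{2\pi|x|}\quad\text{for }\alpha\ll|x|\ll n .
\]
The extra roots occupy the region $|x|\ll\alpha$, which is the region depleted by the constant signal of \cite{AF}.

The order $\log^2n$ does not depend on letting the signal vary with $n$. For $0<\epsilon<1/4$, replace \eqref{chirp} by
\[
\kappa\,w^{1/2+\epsilon}\cos\Bigl(\frac{1-4\epsilon}{2\pi}\log^2w\Bigr).
\]
This function is $O(\kappa|1-z|^{\epsilon-1})$, so its Taylor coefficients are $O(\kappa/\epsilon)$. Its amplitude exceeds the noise by the factor $\kappa w^\epsilon$. Take $z=t^2$ and $\kappa$ small, and count sign changes as before. We obtain one infinite sequence of slightly biased signs whose partial sums $f_n$ have at least $(1-4\epsilon-o(1))\pi^{-2}\log^2n$ roots in $(-1,1)$ on average.

Several questions remain open. We have not found the second term of $M_n(\mu)$, and we do not know whether it depends on the law of the noise. Nor have we described the fluctuations of $N(f_n)$ for an extremal signal, or the parametric correlations proposed in \cite{AF}. Finally, \eqref{Mdef} has an analogue in two variables, where one would ask how many components of an arbitrary nodal curve can survive noise of a given strength.

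\begin{thebibliography}{99}

\bibitem{AF} A. P. Aldous and Y. V. Fyodorov, Real roots of random polynomials: universality close to accumulation points, J. Phys. A 37 (2004), 1231--1239.

\bibitem{Be} B. Beckermann, The condition number of real Vandermonde, Krylov and positive definite Hankel matrices, Numer. Math. 85 (2000), 553--577.

\bibitem{BEK} P. Borwein, T. Erd\'elyi and G. K\'os, Littlewood-type problems on $[0,1]$, Proc. London Math. Soc. 79 (1999), 22--46.

\bibitem{BR} V. S. Buyarov and E. A. Rakhmanov, Families of equilibrium measures in an external field on the real axis, Sb. Math. 190 (1999), 791--802.

\bibitem{Do} Y. Q. Do, Real roots of random polynomials with coefficients of polynomial growth: a comparison principle and applications, arXiv:1905.02101.

\bibitem{DNO} Y. Q. Do, N. D. V. Nguyen and S. O'Rourke, Real roots of non-centered random polynomials, arXiv:2605.26402.

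\bibitem{DNV} Y. Do, O. Nguyen and V. Vu, Roots of random polynomials with coefficients of polynomial growth, Ann. Probab. 46 (2018), 2407--2494.

\bibitem{EO} P. Erd\H os and A. C. Offord, On the number of real roots of a random algebraic equation, Proc. London Math. Soc. 6 (1956), 139--160.

\bibitem{ETT} A. A. Erg\"ur, J. Tonelli-Cueto and E. Tsigaridas, Beyond worst-case analysis for root isolation algorithms, Proc. ISSAC 2022.

\bibitem{FK} H. Flasche and Z. Kabluchko, Expected number of real zeroes of random Taylor series, Commun. Contemp. Math. 22 (2020).

\bibitem{IM} I. A. Ibragimov and N. B. Maslova, On the expected number of real zeros of random polynomials I, II, Theory Probab. Appl. 16 (1971), 228--248 and 485--493.

\bibitem{Kac} M. Kac, On the average number of real roots of a random algebraic equation, Bull. Amer. Math. Soc. 49 (1943), 314--320.

\bibitem{LN} P. Lam and O. Nguyen, On the first non-universal term in random polynomial real zeros, arXiv:2509.12170.

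\bibitem{LO} J. E. Littlewood and A. C. Offord, On the number of real roots of a random algebraic equation, J. London Math. Soc. 13 (1938), 288--295; II, Proc. Cambridge Philos. Soc. 35 (1939), 133--148.

\bibitem{NNS} F. Nazarov, A. Nishry and M. Sodin, Log-integrability of Rademacher Fourier series, with applications to random analytic functions, St. Petersburg Math. J. 25 (2014), 467--494.

\bibitem{Ro} B. A. Rogozin, An estimate for concentration functions, Theory Probab. Appl. 6 (1961), 94--97.

\bibitem{ST} E. B. Saff and V. Totik, Logarithmic Potentials with External Fields, Springer, 1997.

\bibitem{SpT} D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004), 385--463.

\end{thebibliography}

\end{document}
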